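# Line Searches under a Bound on the Secant Angle: Exponential Worst-Case Complexity of Steepest Descent and a Spectral Three-Term Conjugate Gradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract:** The random spectral three-term conjugate gradient method (RSTTCG) of Cao et al. replaces the squared cosine of the angle between a step and its gradient difference by a number drawn from a fixed interval. We ask what a lower bound on the true cosine guarantees when no other regularity is assumed. For $C^2$ functions, such a bound says that the Hessian has condition number at most some $K$ at every point. On quadratics, steepest descent with exact line search then halves the optimality gap in $O(K)$ steps. We prove that for all large $K$ it can need $\exp(c\sqrt K)$ steps on a smooth uniformly convex function of at most $K$ variables, and so can RSTTCG with exact line search. The exponent is sharp up to a factor $\sqrt{\log K}$. If the level set is bounded, then $\exp(C\sqrt{K\log K})$ steps suffice in every dimension, both for steepest descent with strong Wolfe steps and for RSTTCG with exact steps satisfying the sufficient decrease condition.

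**Keywords:** Secant angle; Pointwise condition number; Spectral three-term conjugate gradient; Line search; Worst-case complexity

## 1 Introduction

Consider the problem

$$\min_{x\in\mathbb R^n}f(x),\qquad n\ge2,$$

where $f$ is continuously differentiable with gradient $g$. A line search method generates

$$x_{k+1}=x_k+\alpha_kd_k .$$

We write $f_k=f(x_k)$, $g_k=g(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$, and denote the minimum value by $f^*$.

Cao et al. [1] fit a symmetric search direction matrix to the self-scaled memoryless BFGS matrix. The best fit involves $\cos^2\langle s_k,y_k\rangle$. Following an idea of Yuan and Stoer [2], who replaced a squared cosine by its mean, they replace this quantity by a random number in $[\underline m,\overline m]\subset(0,\frac12)$. Their method thus presumes that the secant angle stays away from a right angle. Their convergence analysis, however, rests on a Lipschitz gradient.

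We ask what the presumption yields on its own. For $K\ge2$, let $\mathcal F_K$ be the class of $C^1$ functions such that, for all $x,z$,

$$(g(x)-g(z))^{\mathrm T}(x-z)\ge\sqrt m\,\|g(x)-g(z)\|\,\|x-z\|,\qquad m=\frac{4K}{(K+1)^2}.\tag{1}$$

Kovalev and Maldonado [3] and Kovalev [4] studied this condition in quasiconformal analysis, where it is called $\delta$-monotonicity. For $C^2$ functions it bounds the condition number of the Hessian at each point, but not the size of the Hessian. The class contains $\sum_i\|x-z_i\|^q$ whenever $1+1/K\le q\le1+K$.

On quadratics in $\mathcal F_K$, Kantorovich's inequality shows that each exact steepest descent step multiplies $f-f^*$ by at most $1-m$. De Klerk et al. [5] extended this bound to $L$-smooth, $\mu$-strongly convex functions, with the global ratio $L/\mu$ in place of $K$. Das Gupta et al. [6] obtained bounds polynomial in $L/\mu$ for the Polak–Ribière method. Goffin [7] derived linear rates from an angle condition for subgradient methods with prescribed step lengths.

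On the negative side, Wolfe [8] and Asl and Overton [9] showed that steepest descent with line search can jam on nonsmooth convex functions. Bolte and Pauwels [10] gave a smooth convex example with nonconvergent iterates. None of these works treats line searches under a pointwise bound on the condition number. We find that Kantorovich's estimate then fails by an exponential margin.

Our results are the following, where the upper bounds assume a bounded level set.

◇ For large $K$, steepest descent and RSTTCG with exact line search can need $\exp(c\sqrt K)$ steps to halve $f-f^*$ on $\mathcal F_K$ (Theorem 4.1). The example is recursive, in the spirit of Klee and Minty [11].

◇ In any dimension, $\exp(C\sqrt{K\log K})$ steps suffice for steepest descent with strong Wolfe steps, and for RSTTCG with exact steps satisfying the sufficient decrease condition (Theorem 3.2).

◇ If $m\ge\overline m$, RSTTCG converges linearly under arbitrary strong Wolfe steps. Neither a Lipschitz gradient nor uniform convexity is needed (Theorem 3.2).

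Section 2 describes the algorithms and the class. Sections 3 and 4 prove the upper and lower bounds, and Section 5 concludes. The letters $c,C$ denote positive absolute constants, which may change from line to line.

## 2 Motivation and Algorithm

The direction of [1] is $d_{k+1}=-A_{k+1}g_{k+1}$, where

$$A_{k+1}=\theta_kI-\frac{s_ky_k^{\mathrm T}+y_ks_k^{\mathrm T}}{2s_k^{\mathrm T}y_k}+t_k\frac{s_ks_k^{\mathrm T}}{s_k^{\mathrm T}y_k},\qquad t_k=1+\frac{\theta_k\chi_k}{\sqrt{p_k}}+(1-2\theta_k)\sqrt{p_k}\,\chi_k.\tag{2}$$

Here $\chi_k=\|y_k\|/\|s_k\|$, the number $p_k\in[\underline m,\overline m]$ is random, and

$$\theta_k=\max\Big\{\frac{1-\underline m}{2(1-\overline m)},\frac{\|s_k\|^2}{s_k^{\mathrm T}y_k}\Big\}\quad\text{or}\quad\theta_k=\max\Big\{\frac{1-\underline m}{2(1-\overline m)},\frac{s_k^{\mathrm T}y_k}{\|y_k\|^2}\Big\}.\tag{3}$$

Both choices satisfy $\theta_k>\frac12$ and $\theta_k\ge s_k^{\mathrm T}y_k/\|y_k\|^2$.

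**RSTTCG Algorithm [1]**

**Step 0.** Choose $x_0$, $0<\underline m<\overline m<\frac12$ and $0<\rho<\sigma<1$. Put $d_0=-g_0$ and $k=0$.

**Step 1.** Stop if $g_k=0$.

**Step 2.** Find $x_{k+1}=x_k+\alpha_kd_k$, with $\alpha_k>0$, such that

$$f_{k+1}-f_k\le\rho\,g_k^{\mathrm T}s_k,\tag{4}$$

$$|g_{k+1}^{\mathrm T}s_k|\le-\sigma g_k^{\mathrm T}s_k.\tag{5}$$

**Step 3.** Draw $p_k$, form $d_{k+1}$ from Eqs. (2)–(3), increase $k$, and return to Step 1.

Steepest descent is the same scheme with $d_k=-g_k$. A step is *exact* if $g_{k+1}^{\mathrm T}s_k=0$. After an exact step,

$$d_{k+1}=-\theta_kg_{k+1}+\frac{y_k^{\mathrm T}g_{k+1}}{2s_k^{\mathrm T}y_k}s_k.\tag{6}$$

Let $\pi_k=\cos^2\langle s_k,y_k\rangle$ be the true value. The descent proof in [1, Lemma 2.1] identifies $p_k$ with $\pi_k$, and positive definiteness of $A_{k+1}$ does require some link between them. Take $\|s_k\|=\|y_k\|=1$ and the second choice in Eq. (3). The determinant of $A_{k+1}$ on $\operatorname{span}\{s_k,y_k\}$ is

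$$\theta_k\Big(\theta_k-1+\frac{t_k}{\sqrt{\pi_k}}\Big)-\frac{1-\pi_k}{4\pi_k},$$

which is negative for small $\pi_k$. This motivates Eq. (1).

**Lemma 2.1** A $C^2$ function belongs to $\mathcal F_K$ if and only if, at every point, its Hessian is positive semidefinite with $\lambda_{\max}\le K\lambda_{\min}$. Every $f\in\mathcal F_K$ is convex and satisfies

$$f(x+w)+f(x-w)\ge f(x+v)+f(x-v)\quad\text{whenever }\|w\|\ge\sqrt K\|v\|.\tag{7}$$

**Proof** The first assertion is known (see [3, 4]). By Kantorovich's inequality and its equality case, the stated matrices are exactly the symmetric $H$ with $v^{\mathrm T}Hv\ge\sqrt m\|Hv\|\|v\|$ for all $v$. They form a closed convex cone, so one can integrate the Hessian along segments or differentiate Eq. (1).

For fixed $x-z$, Eq. (1) places $g(x)-g(z)$ in a closed convex cone. Hence $\mathcal F_K$ is closed under mollification and under locally uniform $C^1$ limits, and we may assume that $f$ is smooth. The left side of Eq. (7) minus the right side is the integral over $(a,b)\in[0,1]^2$ of

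$$\partial_a\partial_b\,f\big(x-w+a(w+v)+b(w-v)\big)=w^{\mathrm T}Hw-v^{\mathrm T}Hv\ge0,$$

where $H$ is the Hessian at the indicated point. □

Let $\vartheta_k$ be the angle between $d_k$ and $-g_k$. Eqs. (4)–(5) give

$$f_k-f_{k+1}\ge\rho\cos\vartheta_k\,\|g_k\|\|s_k\|,\qquad\|y_k\|\ge(1-\sigma)\cos\vartheta_k\,\|g_k\|.\tag{8}$$

**Lemma 2.2** Apply RSTTCG to $f\in\mathcal F_K$, with any draws $p_k$.

(a) If $m\ge\overline m$, then $\cos\vartheta_k\ge\underline m(\overline m-\underline m)/5$.

(b) If all steps are exact, then $\cos\vartheta_k\ge1/(2\sqrt K)$, and at most $\log_2(2K)$ consecutive indices satisfy $\|y_k\|<\|g_k\|/4$.

**Proof** (a) We drop indices and note that $p\le\pi$. For every $v$,

$$\frac{(v^{\mathrm T}y)(v^{\mathrm T}s)}{s^{\mathrm T}y}\le\frac{\|v\|^2}2+\frac{\chi}{2\sqrt\pi}\frac{(v^{\mathrm T}s)^2}{s^{\mathrm T}y},\qquad t-\frac\chi{2\sqrt p}=1+\frac\chi{\sqrt p}\Big(\theta-\frac12\Big)(1-2p)>0.$$

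Thus $\lambda_{\min}(A)\ge\theta-\frac12\ge\theta(\overline m-\underline m)$. Also $t\le1+\theta\chi/\sqrt p$ and $\|s\|^2/s^{\mathrm T}y\le\theta/\pi$, so

$$\|A\|\le\theta+\frac1{\sqrt\pi}+\frac\theta\pi+\frac\theta{\sqrt{p\pi}}\le\frac{5\theta}{\underline m}.$$

The claim follows from $\cos\vartheta_{k+1}\ge\lambda_{\min}(A)/\|A\|$.

(b) Put $\kappa_k=1/\cos\vartheta_k$. By Eq. (6) and exactness,

$$\tan\vartheta_{k+1}\le\frac{\|y_k\|\|s_k\|}{s_k^{\mathrm T}y_k}=\kappa_k\frac{\|y_k\|}{\|g_k\|}\in[1,\sqrt K].$$

Hence $\kappa_{k+1}\le1+\kappa_k\|y_k\|/\|g_k\|\le2\sqrt K$. If $\|y_k\|<\|g_k\|/4$, then $\kappa_k>4$ and therefore $\kappa_{k+1}\le\kappa_k/2$. □

## 3 Convergence Analysis

We use only the following two assumptions.

**Assumption (i).** The set $\Omega=\{x:f(x)\le f(x_0)\}$ is bounded.

**Assumption (ii).** $f\in\mathcal F_K$.

Normalize $f^*=0$, and put $\Delta=f(x_0)>0$, $R=\operatorname{diam}\Omega$ and $E=4(4K)^{K+1}$. The first lemma gives crude bounds, of which only iterated logarithms will matter.

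**Lemma 3.1** Let $x,x+s\in\Omega$ and $y=g(x+s)-g(x)$. Then

$$\frac{f(x)}R\le\|g(x)\|\le\frac{E\Delta}R,\qquad\|y\|\le8\sqrt K\,\frac{E\Delta}R\Big(\frac{\|s\|}R\Big)^{1/K}.$$

**Proof** Let $\Phi_x(r)$ be the mean of $f-f(x)$ over the sphere with centre $x$ and radius $r$. For smooth $f$, the mean Laplacian on this sphere is $\Phi_x''+(n-1)\Phi_x'/r$. So $\Phi_x''$ and $\Phi_x'/r$ are the mean radial and mean tangential second derivatives, and

$$\frac{\Phi_x'}{Kr}\le\Phi_x''\le\frac{K\Phi_x'}r.$$

Integrating twice, and mollifying in the general case, we get

$$t^{1+1/K}\Phi_x(r)\le\Phi_x(tr)\le t^{1+K}\Phi_x(r),\qquad t\ge1.\tag{9}$$

Averaging Eq. (7) over spheres gives

$$2\Phi_x(\|v\|/\sqrt K)\le f(x+v)+f(x-v)-2f(x)\le2\Phi_x(\sqrt K\|v\|).\tag{10}$$

Let $z$ be the midpoint of a diameter of $\Omega$. Then $\Phi_z(R/(2\sqrt K))\le\Delta$ by Eq. (10). For $\|v\|\le2R$, Eqs. (9)–(10) give

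$$f(z+v)\le2\Delta+2\Phi_z(2\sqrt KR)\le E\Delta.$$

Thus $0\le f\le E\Delta$ within distance $R$ of $\Omega$. Both gradient bounds now follow from convexity, and $\Phi_x(R)\le E\Delta$.

Suppose that $y\ne0$, and take $v=s+\|s\|y/\|y\|$. The convex function $D(u)=f(x+u)-f(x)-g(x)^{\mathrm T}u$ is nonnegative and has gradient $y$ at $s$. Hence $D(v)+D(-v)\ge\|y\|\|s\|$. If $2\sqrt K\|s\|\le R$, Eqs. (9)–(10) yield

$$\|y\|\|s\|\le2E\Delta\,(2\sqrt K\|s\|/R)^{1+1/K}.$$

This proves the claim, because $(2\sqrt K)^{1/K}\le2$. If $2\sqrt K\|s\|>R$, the claim follows from $\|y\|\le2E\Delta/R$. □

The next lemma is the source of the exponent $\sqrt K$. A change of gradient over a short step forces conical growth in every direction. The slope of the cone increases like the square root of the number of intervening scales.

**Lemma 3.2** Put $\bar g_k=(g_k+g_{k+1})/2$. There is $a_k\in[x_k,x_{k+1}]$ such that, for every $z$ and every integer $j\ge1$,

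$$f(z)-f(a_k)-\bar g_k^{\mathrm T}(z-a_k)\ge\|y_k\|\Big(\frac\eta6\|z-a_k\|-2^j\|s_k\|\Big),\qquad\eta=\min\{1,\sqrt{j/K}\}.\tag{11}$$

**Proof** By convexity, the tangent affine functions of $f$ at $x_k$ and $x_{k+1}$ take a common value $\ell$ at some point $a_k$ of the segment. The function $F(u)=f(a_k+u)-\ell-\bar g_k^{\mathrm T}u$ satisfies Eq. (7), and

$$F(u)\ge\tfrac12|y_k^{\mathrm T}u|,\qquad F(0)\le y_k^{\mathrm T}s_k\le\|y_k\|\|s_k\|.$$

Fix $u=z-a_k\ne0$, and choose a unit vector $e\perp u$ with $y_k\in\operatorname{span}\{u,e\}$. Let $S_i$ be a simple symmetric random walk started at zero, and put $u_i=u+S_i\|u\|e/\sqrt K$.

Since $\|u_i\|\ge\|u\|$, Eq. (7) applies with $x=w=2^{-i-1}u_i$ and $v=2^{-i-1}\|u\|e/\sqrt K$. It shows that $2^i\,\mathbb E[F(2^{-i}u_i)-F(0)]$ is nonincreasing in $i$. Consequently

$$F(u)-F(0)\ge\tfrac12\mathbb E|y_k^{\mathrm T}u_j|-2^jF(0).$$

The second and fourth moments of $S_j$ give $\mathbb E|S_j|\ge\sqrt{j/3}\ge\sqrt j/2$. By symmetry,

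$$\mathbb E|y_k^{\mathrm T}u_j|\ge\max\Big\{|y_k^{\mathrm T}u|,\ \tfrac12\sqrt{j/K}\,|y_k^{\mathrm T}e|\,\|u\|\Big\}\ge\frac\eta3\|y_k\|\|u\|.\qquad□$$

Now fix $\nu,\xi\in(0,1]$, and consider any sequence satisfying

$$f_k-f_{k+1}\ge\nu\|g_k\|\|s_k\|\quad\text{for all }k.\tag{12}$$

Put $J=\lceil\log_2(4E/\xi)\rceil+1$. All balls below are closed.

**Lemma 3.3** Let $f_N>\Delta/2$, and consider only indices $k\le N$.

(a) The steps that start in a given ball of radius $r$, except the last such step, have total length at most $4Jr/\nu$.

(b) Let $0<\epsilon\le1$. Any set of iterates in a ball of radius $2r$ is covered by at most $P=13J/(\nu\epsilon)$ balls of radius $\epsilon r$ centred at points of the set.

**Proof** (a) By Lemma 3.1, the norms $\|g_k\|$ lie in at most $J$ intervals $[\gamma,2\gamma)$. Fix one interval. Let $l$ be the last index with $x_l$ in the ball, and let $i$ be the first index with $x_i$ in the ball and $\|g_i\|\in[\gamma,2\gamma)$. Summing over the indices $k<l$ with these two properties gives

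$$\nu\gamma\sum\|s_k\|\le f_i-f_l\le\|g_i\|\|x_i-x_l\|\le4\gamma r.$$

(b) Take a maximal subset with mutual distances greater than $\epsilon r$, and list its $q$ points in order of index. From each point but the last, follow the sequence until it first moves farther than $\epsilon r$ from that point. These $q-1$ groups of steps are disjoint, and each has length greater than $\epsilon r$. All the steps start in a ball of radius $3r$. Part (a) gives $(q-1)\epsilon r\le12Jr/\nu$. □

**Theorem 3.1** Let Assumptions (i)–(ii) and Eq. (12) hold, and put $\Lambda=\log(2K/(\nu\xi))$. The number of indices with $f_k-f^*>\Delta/2$ and $\|y_k\|\ge\xi\|g_k\|$ is at most

$$\exp\big(C\xi^{-2}(\Lambda+\sqrt{K\Lambda})\big).$$

**Proof** It suffices to count such indices up to an arbitrary $N$ with $f_N>\Delta/2$. By Lemma 3.1, their norms $\|y_k\|$ lie in at most $J$ intervals $[\gamma,2\gamma)$. Let $I_0$ be the set of indices belonging to one interval. Then $\|\bar g_k\|\le3\gamma/\xi$ on $I_0$.

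For $i<l$ in $I_0$, convexity, Eq. (12) and Lemma 3.1 give

$$\|x_i-x_l\|\ge\frac{f_i-f_l}{\|g_i\|}\ge\nu\|s_i\|\ge\nu R\Big(\frac\xi{16\sqrt KE}\Big)^K\ge4\cdot2^{-T}R,$$

where $T=\lceil\log_2(4/\nu)+K\log_2(16\sqrt KE/\xi)\rceil$. Set

$$j=\lceil\sqrt{K\Lambda}\rceil,\qquad\epsilon=\frac\xi{400\sqrt K},\qquad B=\frac{32TPJ}\nu,$$

with $P$ from Lemma 3.3. Let $\eta$ be as in Eq. (11). Then $\log B\le C\Lambda$ and $\epsilon\le\xi\eta/400$.

We claim that every $I\subset I_0$ with $|I|\ge2^jB$ has subsets $I',I''$, each of size at least $|I|/B$, such that for some unit vector $e$,

$$(\bar g_l-\bar g_i)^{\mathrm T}e\ge\gamma\eta/4\qquad(i\in I',\ l\in I'').\tag{13}$$

*Two distant clusters.* Let $\mu(r)$ be the largest number of points $x_k$, $k\in I$, in a ball of radius $r$. Since $\mu(2^{-T}R)=1$ and $\mu(R)=|I|$, some $r$ satisfies $\mu(2r)-\mu(r)\ge|I|/(2T)$.

Apply Lemma 3.3(b) to the points in a ball realizing $\mu(2r)$. We obtain a ball of radius $\epsilon r$, with centre $z'$, containing at least $|I|/(2TP)$ of them. At least $|I|/(2T)$ of the $\mu(2r)$ points are farther than $r$ from $z'$. Applying Lemma 3.3(b) to those gives a second ball of radius $\epsilon r$ containing at least $|I|/(2TP)$ points. Its centre $z''$ satisfies $d:=\|z''-z'\|>r$.

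*Removal of long steps.* By Lemma 3.3(a), each of the two balls contains at most

$$1+2^{j+2}J/\nu\le|I|/(4TP)$$

points $x_k$ with $\|s_k\|>2^{-j}\epsilon r$. Discard them, and let $I',I''$ be the remaining index sets. Both have size at least $|I|/B$.

*Separation of the gradients.* Put $e=(z''-z')/d$. For $i\in I'$ and $l\in I''$, we have $\|a_l-a_i-de\|\le4\epsilon d$. Adding Eq. (11) for $(k,z)=(i,a_l)$ and $(k,z)=(l,a_i)$ gives

$$(\bar g_l-\bar g_i)^{\mathrm T}(a_l-a_i)\ge2\gamma d\,(\eta/6-2\epsilon).$$

Since $\|\bar g_l-\bar g_i\|\le6\gamma/\xi$, it follows that

$$(\bar g_l-\bar g_i)^{\mathrm T}e\ge\gamma(\eta/3-28\epsilon/\xi)\ge\gamma\eta/4.$$

This proves the claim.

We finish with a shrinking-ball argument of the kind behind the perceptron bound [12]. Suppose that $\{\bar g_k:k\in I\}$ lies in a ball of radius $\varrho$. By Eq. (13), the vectors indexed by one of $I',I''$ lie in a half-space at distance at least $\gamma\eta/8$ from the centre. They therefore lie in a ball of squared radius $\varrho^2-(\gamma\eta/8)^2$.

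Starting from $\varrho=3\gamma/\xi$, this reduction can occur at most $Q=\lfloor576/(\xi\eta)^2\rfloor$ times. Hence $|I_0|<2^jB^{Q+1}$. The theorem follows because $\eta^{-2}\le1+\sqrt{K/\Lambda}$. □

**Theorem 3.2** Let Assumptions (i)–(ii) hold. In each case below, either the method stops at a minimizer, or

$$f_k-f^*\le2^{-\lfloor k/N\rfloor}(f_0-f^*)\quad\text{for all }k.$$

The integer $N$ is independent of $f$, $n$, $x_0$ and the draws.

(a) For steepest descent with any steps satisfying Eqs. (4)–(5), $N\le\exp(C_{\rho,\sigma}\sqrt{K\log K})$.

(b) For RSTTCG with exact steps satisfying Eq. (4), $N\le\exp(C_\rho\sqrt{K\log K})$.

(c) For RSTTCG with $m\ge\overline m$ and any steps satisfying Eqs. (4)–(5), $N$ depends only on $\rho,\sigma,\underline m,\overline m$.

**Proof** We use Eq. (8) and apply Theorem 3.1 starting from each iterate.

In (a), take $\nu=\rho$ and $\xi=1-\sigma$.

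In (b), take $\nu=\rho/(2\sqrt K)$ and $\xi=1/4$. By Lemma 2.2(b), the indices not counted by Theorem 3.1 cost only a factor $O(\log K)$.

In (c), enlarge $K$ so that $m=\overline m$. Take $\nu=\rho c_0$ and $\xi=(1-\sigma)c_0$, where $c_0=\underline m(\overline m-\underline m)/5$ comes from Lemma 2.2(a). □

**Remark 3.1** The class itself is not hard. Move along $-g_k$ until $\|y_k\|=\sqrt m\|g_k\|$, which happens before the line minimizer. The classical minimal residual calculation, with Eq. (1), gives

$$\|g_{k+1}\|^2=\|g_k\|^2+2g_k^{\mathrm T}y_k+\|y_k\|^2\le(1-m)\|g_k\|^2.$$

By Lemma 3.1, the gap is halved within $O(K^2\log K)$ such steps. Eq. (5) rejects all of these steps when $\sigma<1-\sqrt m$.

## 4 Worst-Case Examples

We first reduce the construction of a function to that of finitely many points and gradients. We then produce an exponentially long steepest descent path.

### 4.1 Interpolation with a Bounded Pointwise Condition Number

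Convex interpolation with a Lipschitz or locally Lipschitz gradient is well understood [13, 14]. Here we must instead control the ratio of the Hessian eigenvalues. We do so with a Moreau envelope whose parameter is itself optimized.

**Lemma 4.1** Let $0<\eta\le1$. Suppose that finitely many triples $(x_i,g_i,f_i)$, with distinct $x_i$, satisfy $\|g_i\|\le1$ and

$$f_j-f_i-g_i^{\mathrm T}(x_j-x_i)\ge\eta\|x_j-x_i\|\quad\text{for all }i,j.\tag{14}$$

Let $\mathcal A$ be the ratio of the largest to the smallest distance between the points. Then some strictly convex, coercive $f\in\mathcal F_K$ with Lipschitz gradient satisfies $f(x_i)=f_i$ and $\nabla f(x_i)=g_i$, where

$$K=40\eta^{-2}\log_2(18\mathcal A/\eta).$$

**Proof** Rescale the points and values by a common factor so that the largest distance is $1$. Put

$$\bar\tau=\frac\eta{18\mathcal A},\qquad\epsilon=\frac1{\log_2(1/\bar\tau)},\qquad\zeta=\frac\eta6.$$

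Define $\tau_i$ by $3\tau_i^\epsilon=1+\|g_i\|^2/2$, so that $\tau_i\le\bar\tau$. Let $z_i=x_i-\tau_ig_i$, and set

$$r_i(z,\tau)=\big(\zeta^2\|z-z_i\|^2+\tau^2\big)^{1/2},\qquad H_i(z,\tau)=f_i+g_i^{\mathrm T}(z-x_i)+\frac{3\,(r_i^{1+\epsilon}+\epsilon\tau_i^{1+\epsilon})}{1+\epsilon}.$$

Our function is

$$f(x)=\min_{z\in\mathbb R^n,\ \tau>0}\Big\{\max_iH_i(z,\tau)-\tau+\frac{\|x-z\|^2}{2\tau}\Big\}.\tag{15}$$

*Convexity.* The objective is jointly strictly convex in $(x,z,\tau)$, and each $H_i$ grows superlinearly. Its lower semicontinuous extension to $\tau\ge0$ attains a minimum in $(z,\tau)$. At $\tau=0$ the extension is finite only for $z=x$, and there its right derivative in $\tau$ is $-1$. So the minimizer has $\tau>0$, and $f$ is strictly convex. The inequality $\|x-z\|^2/(2\tau)\ge\|x\|-\|z\|-\tau/2$ shows that $f$ is coercive.

*Upper curvature.* Fix $x$ with minimizer $(z,\tau)$, and put $q=(x-z)/\tau$. There are convex weights $w_i$, supported on the active pieces, such that $(z,\tau)$ minimizes

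$$\Psi_x=\sum_iw_iH_i-\tau+\frac{\|x-z\|^2}{2\tau}.$$

With $\mu=3\sum_iw_ir_i^{\epsilon-1}$, stationarity in $\tau$ reads

$$\mu\tau=1+\|q\|^2/2.\tag{16}$$

Since $r_i\ge\tau$, this implies $\tau\ge3^{-1/\epsilon}$. Keeping $(z,\tau)$ fixed in Eq. (15) gives

$$f(x+v)\le f(x)+q^{\mathrm T}v+\frac{\|v\|^2}{2\tau}.$$

Thus $\nabla f(x)=q$, the gradient is Lipschitz, and $\nabla^2f(x)\preceq I/\tau$ wherever the Hessian exists.

*Lower curvature.* Keep the weights fixed and let $\tilde f(x')=\min\Psi_{x'}$. Then $\tilde f\le f$, with equality at $x$. The Hessian of $r_i^{1+\epsilon}/(1+\epsilon)$ in $(z,\tau)$ is at least $\epsilon r_i^{\epsilon-1}\operatorname{diag}(\zeta^2I,1)$. By the implicit function theorem, $\tilde f$ is smooth near $x$, and its Hessian is a Schur complement. Hence

$$
\begin{aligned}
v^{\mathrm T}\nabla^2\tilde f(x)v&\ge\min_{\dot z,\dot\tau}\Big\{\epsilon\mu(\zeta^2\|\dot z\|^2+\dot\tau^2)+\frac{\|v-\dot z-\dot\tau q\|^2}\tau\Big\}\\
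&\ge\|v\|^2\Big(\frac1{\epsilon\mu\zeta^2}+\frac{\|q\|^2}{\epsilon\mu}+\tau\Big)^{-1}\ge\frac{\|v\|^2}{K\tau}.
\end{aligned}
$$

The second inequality is Cauchy–Schwarz. The third uses $1/\mu\le\tau$ and $\|q\|^2/\mu\le2\tau$, both from Eq. (16).

So $\nabla^2f$ has condition number at most $K$ almost everywhere. Mollification and Lemma 2.1 give $f\in\mathcal F_K$.

*Interpolation.* Take $x=x_j$. The point $(z_j,\tau_j)$ is stationary for the objective in Eq. (15) with the maximum replaced by $H_j$. The value there is $f_j$, and $q=g_j$. It remains to check that $H_j$ is active at this point.

Let $i\ne j$ and $d=\|x_i-x_j\|\ge1/\mathcal A$. At $(z_j,\tau_j)$ we have $r_i\le\zeta d+2\bar\tau\le1$. By Eq. (14),

$$H_j-H_i\ge(\eta d-2\bar\tau)-3(\zeta d+2\bar\tau)-\bar\tau=\frac{\eta d}2-9\bar\tau\ge0.\qquad□$$

### 4.2 An Exponentially Long Path

Take a complete binary tree of height $M\ge1$. Number its $N=2^{M+1}-1$ nodes in post-order: left subtree, right subtree, root. Let $h(k)$ be the height of node $k$, with leaves at height $0$. Then $h(k+1)\le h(k)+1$.

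**Lemma 4.2** There are vectors $v_1,\dots,v_N$ in dimension at most $CM^2$, numbers $\phi_k\in[1,1.1]$, and $\eta_0=c/\sqrt M<0.01$ with the following properties. First, $0.99\le\|v_k\|^2\le1.11$. Second, for all $i\le l$ and all weights $\omega_k\in[4^{h(k)},6\cdot4^{h(k)}]$,

$$\sum_{k=i}^l\omega_k(v_i^{\mathrm T}v_k-\phi_k)\ge\eta_0W,\qquad\sum_{k=i}^l\omega_k(\phi_k-v_{l+1}^{\mathrm T}v_k)\ge\eta_0W,\tag{17}$$

where $W=\sum_{k=i}^l\omega_k$. The second inequality is asserted for $l<N$.

**Proof** Let $U(k)$ be the set of ancestors at least $13$ levels above $k$, and put $\lambda=4^{12}\sqrt M$. With orthonormal $e_0,\dots,e_N$, define

$$u_k=\sqrt\lambda\,e_k+\frac1{\sqrt\lambda}\sum_{a\in U(k)}e_a,\qquad\psi_k=\frac1{48}+\frac{|U(k)|}\lambda.$$

Both $\|u_k\|^2$ and $\psi_k$ are at most $2\lambda$. Moreover,

$$u_i^{\mathrm T}u_k=\lambda\mathbf 1_{i=k}+\mathbf 1_{k\in U(i)}+\mathbf 1_{i\in U(k)}+\frac{|U(i)\cap U(k)|}\lambda.$$

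We first prove Eq. (17) for $(u_k,\psi_k)$, with $1/96$ in place of $\eta_0$.

Among $i$ and its ancestors, let $a$ be the highest node with $a\le l$, and put $H=h(a)$. Unless $a$ is the root, the nodes $i,\dots,l$ are proper descendants of its parent, and $l+1$ lies in the subtree of that parent. In either case, no node of $[i,l]$ is higher than $H$, and at most $2^{r+1}$ have height $H-r$. Those of height $H-r$ carry weight at most $12\cdot2^{-r}4^H$. In particular,

$$4^H\le W\le24\cdot4^H.$$

Consider the first sum. If $a\in U(i)$, the term $\mathbf 1_{k\in U(i)}$ contributes at least $\omega_a\ge4^H$. Otherwise $h(i)\ge H-12$, and the diagonal term contributes $\lambda\omega_i\ge4^H$.

The constant $1/48$ costs at most $4^H/2$. Every element of $U(k)$ of height at least $H+13$ belongs to $U(i)$, so $|U(k)\setminus U(i)|\le H-h(k)$. The remaining cost is therefore at most

$$\frac{12\cdot4^H}\lambda\sum_{r\ge0}r2^{-r}\le\frac{4^H}4.$$

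The first sum is thus at least $4^H/4\ge W/96$.

For the second sum, ancestors come later in the order, so for $k\le l$,

$$\psi_k-u_{l+1}^{\mathrm T}u_k\ge\frac1{48}-\mathbf 1_{l+1\in U(k)}.$$

Since $h(l+1)\le H+1$, the indicator is nonzero only if $h(k)\le H-12$. Such nodes carry weight at most $24\cdot2^{-12}4^H\le W/96$. The second sum is also at least $W/96$.

Now put

$$v_k=e_0+\frac{u_k}{\sqrt{20\lambda}},\qquad\phi_k=1+\frac{\psi_k}{20\lambda},\qquad\eta_0=\frac1{3840\lambda}.$$

Then $1\le\|v_k\|^2\le1.1$, and Eq. (17) holds with $2\eta_0$.

Finally, we reduce the dimension. By the Johnson–Lindenstrauss lemma [15], any $2N$ points admit a linear map into dimension $O(\delta^{-2}\log N)$ that preserves their squared distances within factors $1\pm\delta$. Apply it to $\{\pm v_k\}$ with $\delta=\eta_0/2$. By polarization, inner products change by at most $\eta_0$. The new dimension is $O(M^2)$. □

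**Theorem 4.1** There is $c>0$ such that, for every sufficiently large $K$, there exist $n\le K$, a point $x_0$, and a $C^\infty$ uniformly convex function $f\in\mathcal F_K$ on $\mathbb R^n$, with Lipschitz gradient, having the following property. With exact line searches, both steepest descent and RSTTCG satisfy

$$f_k-f^*>\tfrac12(f_0-f^*),\qquad0.9<\|g_k\|<1.1\qquad\text{for all }k\le\exp(c\sqrt K).$$

These steps satisfy Eqs. (4)–(5) for every $\rho\le0.3$ and every $\sigma$. For RSTTCG, the statement holds for both choices in Eq. (3), all $\underline m,\overline m$, and all draws.

**Proof** *The data.* We interleave two orthogonal copies of the vectors in Lemma 4.2. For $0\le k\le2N-1$, let $\hat k=\lfloor k/2\rfloor+1$, and put

$$g_k=(v_{\hat k},0),\quad b_k=4^{h(\hat k)}\quad(k\text{ even}),\qquad g_k=(0,v_{\hat k}),\quad b_k=2\cdot4^{h(\hat k)}\quad(k\text{ odd}).$$

Then $g_{k+1}^{\mathrm T}g_k=0$ and $b_{k+1}\le2b_k$. Starting from $x_0=0$ and $f_0=0$, define for $k\le2N-2$

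$$\alpha_k=\frac{b_k+b_{k+1}}{\phi_{\hat k}},\qquad x_{k+1}=x_k-\alpha_kg_k,\qquad f_{k+1}=f_k-b_k.$$

Each $\alpha_k$ lies in $[4^{h(\hat k)},6\cdot4^{h(\hat k)}]$, so it is an admissible weight in Lemma 4.2.

*The interpolation conditions.* Fix $i<j$ and put $S=f_i-f_j=\sum_{k=i}^{j-1}b_k$. The sums below run over $i\le k<j$, and congruences are modulo $2$.

Since $\sum_{k\equiv i}\alpha_k\phi_{\hat k}\ge S$, the first inequality in Eq. (17) gives

$$f_j-f_i-g_i^{\mathrm T}(x_j-x_i)\ge\sum_{k\equiv i}\alpha_k(v_{\hat\imath}^{\mathrm T}v_{\hat k}-\phi_{\hat k})\ge\frac{\eta_0S}2.$$

Next, $S=b+\sum_{k\equiv j}\alpha_k\phi_{\hat k}$, where $b=b_i$ if $j-i$ is odd and $b=0$ otherwise. The nodes $\hat k$ in this sum, if there are any, are consecutive and end at $\hat\jmath-1$. The second inequality in Eq. (17) gives

$$f_i-f_j-g_j^{\mathrm T}(x_i-x_j)=b+\sum_{k\equiv j}\alpha_k(\phi_{\hat k}-v_{\hat\jmath}^{\mathrm T}v_{\hat k})\ge\frac{\eta_0S}2.$$

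The first of these estimates implies $\|x_j-x_i\|\ge S/2$. From $\alpha_k\le3b_k$ we get $\|x_j-x_i\|\le4S$. Also $1\le S\le6\cdot4^M$.

Thus the data $(x_k,g_k/2,f_k/2)$ satisfy Lemma 4.1 with $\eta=\eta_0/16$ and $\mathcal A\le48\cdot4^M$. Doubling the interpolant gives a function $F$ that interpolates $(x_k,g_k,f_k)$. Its pointwise condition number and its dimension are both at most $CM^2$. Choose $M=\lfloor\sqrt{K/C}\rfloor$, so that $F\in\mathcal F_K$ and $n\le K$.

*The trajectory.* Strict convexity and $g_{k+1}^{\mathrm T}g_k=0$ show that $(x_k)$ is the exact steepest descent sequence of $F$. Eq. (4) holds strictly for $\rho\le0.3$, because

$$\frac{f_k-f_{k+1}}{\alpha_k\|g_k\|^2}\ge\frac1{3\cdot1.11}>0.3.$$

The two subtrees of the root produce equal decreases, and the root produces a further decrease. The left subtree accounts for $2^{M+1}-2\ge2^M$ steps. Hence

$$f_0-f_k<\tfrac12(f_0-f_{2N-1})\le\tfrac12(f_0-\min F)\qquad(k\le2^M).\tag{18}$$

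*Smoothing and RSTTCG.* Let $F_\varepsilon$ be a mollification of $F$ at radius $\varepsilon$, plus $\varepsilon\|x\|^2$. Put

$$f(x)=\varepsilon^{-1}F_\varepsilon(\varepsilon x).$$

This function is $C^\infty$ and uniformly convex, has Lipschitz gradient, and belongs to $\mathcal F_K$. Also $F_\varepsilon\to F$ in $C^1$ on compact sets as $\varepsilon\to0$.

Let $x_k^\varepsilon$ be the iterates of either method on $f$, started at $0$. We show by induction that $\varepsilon x_k^\varepsilon\to x_k$ and that the search directions, suitably normalized, tend to $-g_k$, for $k\le2N-1$.

Convergence of a point and its direction implies convergence of the next point, since $F$ is strictly convex and coercive. For steepest descent this completes the induction. For RSTTCG, the quantities of the run on $f$ satisfy

$$\theta_k\ge\frac{s_k^{\mathrm T}y_k}{\|y_k\|^2}\to\infty,$$

because $\varepsilon s_k$ and $y_k$ converge to vectors with positive inner product. The last term of Eq. (6) stays bounded. So $d_{k+1}/\theta_k$ tends to $-g_{k+1}$, uniformly in the parameters and draws.

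Only finitely many strict inequalities are involved: the first in Eq. (18), the sufficient decrease conditions, and the gradient bounds. They persist for small $\varepsilon$, and $2^M\ge\exp(c\sqrt K)$. □

## 5 Conclusion

A bound on the secant angle and a bounded level set are enough for dimension-free linear convergence of the methods in Theorem 3.2. The rate, however, can be exponentially worse than on quadratics.

Let $N(K)$ be the worst-case number of steps needed to halve the gap, over all dimensions and all $f\in\mathcal F_K$ with bounded level sets. For fixed $\rho\le0.3$ and $\sigma$, and large $K$, Theorems 3.2 and 4.1 give

$$c\sqrt K\le\log N(K)\le C_{\rho,\sigma}\sqrt{K\log K}.$$

This holds for steepest descent with strong Wolfe steps, and for RSTTCG with exact steps satisfying Eq. (4). In terms of the squared cosine $m$, it says that $N=\exp(m^{-1/2+o(1)})$, against $O(1/m)$ for exact steepest descent on quadratics.

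The factor $\sqrt{\log K}$ remains open, and the constants in our example make it relevant only for very large $K$. The lower bound concerns exact steps, so it does not show that every Wolfe line search is slow. Its extension to RSTTCG uses the dependence of Eq. (6) on the scaling of $f$. We do not know whether the scale-invariant Polak–Ribière method obeys the same lower bound.
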